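# Near-Optimal Continuous-Time Motion Planning and Steering in Polynomial Time in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth motion among moving balls, possibly kept near a learned proposal, is described by one nonconvex continuous-time program. The known methods that approach its global optimum search a set whose size is exponential in the dimension. We show that this is unnecessary. For every fixed $\varepsilon>0$, we compute a motion that costs at most $1+\varepsilon$ times the global optimum and meets every constraint at every instant, up to a relative tolerance $\varepsilon$ in the radii. The expected running time is polynomial in the dimension, the number of obstacles and the scale of the motion relative to the smallest radius. This holds for minimum energy, acceleration, jerk and snap. In high dimension we round a semidefinite relaxation. In low dimension we use a dynamic program whose states are anchored at obstacles. The exponent of the running time is $O(\varepsilon^{-2}\log(1/\varepsilon))$, and under Gap-ETH it must be $\Omega(\varepsilon^{-2})$. We also give guarantees for exact feasibility, robot teams and speed limits.

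## 1 Introduction

A motion planner must join two states of a robot by a smooth trajectory that never collides. The same task arises when a motion proposed by a learned policy has to be corrected. There the dimension can be large: Amiri et al. (2026) steer a robot with 38 joints.

Existing planners either give up the global guarantee or scale badly with the dimension. Sampling-based planners are optimal only in the limit (Karaman & Frazzoli, 2011). State-space grids have explicit error bounds but exponential size (Donald et al., 1993). Semidefinite relaxations are fast but can be loose (Graesdal et al., 2026). The GlobMP method of Amiri et al. (2026) approaches the global optimum within any constraint tolerance, but it starts from the best point of a grid whose size is exponential in the dimension times the number of polynomial pieces. Graesdal et al. note that no efficient algorithm is known, even for static balls.

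We study the program of Amiri et al.,

$$
\begin{aligned}
\min_{\gamma\in H^k([0,1];\mathbb R^n)}\quad & E(\gamma):=\int_0^1\|\gamma^{(k)}(t)\|^2dt &&&&\text{smoothness}\\
\text{subject to}\quad &\|\gamma(t)-c_j(t)\|\ge r_j, &&\forall t,\ j=1,\dots,p, &&\text{collision}\\
&\|\gamma(t)-\rho(t)\|\le r_0, &&\forall t, &&\text{steering}\\
&\gamma^{(s)}(0),\ \gamma^{(s)}(1)\text{ prescribed}, &&s=0,\dots,\ell. &&\text{boundary}
\end{aligned}\tag{$\mathrm P_\infty$}
$$

The obstacle centres $c_j$ and the reference $\rho$ may move, and $r_0=\infty$ removes the steering constraint. The order $k$ is fixed, with $k=4$ for snap. The dimension $n$ is part of the input. We call a curve **$\varepsilon$-feasible** if it satisfies the boundary conditions exactly and the other constraints with radii $(1-\varepsilon)r_j$ and $(1+\varepsilon)r_0$.

Our contributions address how much work a global guarantee for $(\mathrm P_\infty)$ requires.

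- **C1.** We give an *approximation scheme in every dimension* (Theorem 1). For fixed $\varepsilon$ it runs in polynomial time and returns an $\varepsilon$-feasible curve within a factor $1+\varepsilon$ of the optimum. It needs no initial curve and no assumption on the clearance of the optimum.
- **C2.** We introduce an *anchored dynamic program* (§2). Its running time depends on the dimension only through a factor $\varepsilon^{-O(n)}$, however large the workspace is.
- **C3.** We prove a *lower bound* under Gap-ETH that matches the exponent of the scheme up to a factor $\log(1/\varepsilon)$ (Theorem 3).
- **C4.** We obtain *exactly feasible* curves in high dimension (Corollary 2), and guarantees for *teams and speed limits* (Theorem 4).

## 2 Polynomial formulation and two algorithms

Unless stated otherwise, constants $c,C>0$ and those in $O(\cdot)$ depend only on $k$. We write $E_I$ for the cost on an interval $I$.

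Let $\bar\gamma$ be the polynomial that minimizes the cost under the boundary conditions alone, and write $\gamma=\bar\gamma+x$. Then $x$ has zero boundary data and $E(\gamma)=E(\bar\gamma)+E(x)$. From now on a *curve* is such an $x$. Put $a_j=c_j-\bar\gamma$ and $a_0=\rho-\bar\gamma$. Every constraint has the form

$$\|\Phi_jx(t)-a_j(t)\|\ge r_j\qquad\text{or}\qquad\|\Phi_jx(t)-a_j(t)\|\le r_j,\tag{1}$$

with $\Phi_jx=x$. For a team of $R$ robots we let $x=(x_1,\dots,x_R)$, add the costs, and allow $\Phi_jx=x_a^{(s)}$ or $\Phi_jx=x_a^{(s)}-x_b^{(s)}$ with $s<k$. This covers separation between robots and, for $k\ge2$, speed limits. Except where teams are mentioned, $R=1$ and $\Phi_jx=x$.

Let $E^\star_\infty$ be the optimal value and $D^\star=E^\star_\infty-E(\bar\gamma)$ the optimal cost of $x$. The input includes a bound $U\ge D^\star$ and a common Lipschitz constant $L$ of the $a_j$. Its length is $S$, and its *scale* is

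$$\Lambda:=1+\frac{\sqrt U+L}{r_{\min}},$$

where $r_{\min}$ is the smallest radius. We work with an accuracy $\delta$, a small constant multiple of $\varepsilon$, and with the *grid* of times $i/N$, where $N=\lceil(\Lambda/\delta)^2\rceil+k$. If $x=0$ is $\delta$-feasible on the grid, both algorithms below return it.

**High dimension.** Let $\mathcal S_N$ be the space of $C^{k-1}$ curves that are polynomials of degree at most $2k-1$ between grid times. Their free derivative values at the grid times form the columns of a matrix $\Gamma$ with $n$ rows. For a rational matrix $Q\succ0$ and rational vectors $b_{jt}$, we have $E(x)=\operatorname{tr}(Q\Gamma^\top\Gamma)$ and $\Phi_jx(t)=\Gamma b_{jt}$. Replacing $\Gamma^\top\Gamma$ by a variable $Y$ gives a sampled form of the relaxation of Graesdal et al. (2026):

$$\min_{Y\succeq\Gamma^\top\Gamma}\operatorname{tr}(QY)\quad\text{s.t.}\quad b_{jt}^\top Yb_{jt}-2a_j(t)^\top\Gamma b_{jt}+\|a_j(t)\|^2\gtreqless r_j^2,\tag{2}$$

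for every $j$ and every grid time $t$, with the direction of (1).

> **Algorithm 1 (lift and project)**
> 1. Solve (2) approximately and factor $Y-\Gamma^\top\Gamma=V^\top V$.
> 2. Draw a matrix $A$ with $n$ rows and independent uniform entries $\pm1/\sqrt n$.
> 3. Return the curve $\Gamma+AV$ if it is $C\delta$-feasible on the grid and costs at most $(1+C\delta)\operatorname{tr}(QY)$. Otherwise go to line 2.

**Low dimension.** A *block* is an interval $I$ with endpoints on the grid, and $I^-$ is $I$ without its last grid cell. A *window* consists of two consecutive blocks $[s,s']$ and $[s',s'']$, or of the single block $[0,1]$. A *description* of a window lists:

- at most $k+1$ grid times in each block, called *anchors*, with exactly $k+1$ in the first block;
- for each anchor $t$, one of the centres $a_j(t)$, denoted $a(t)$, and a power of two $d(t)$;
- a power of two $\hat e(J)$ for each interval $J=I$ or $J=I^-$ of positive length, where $I$ is a block of the window.

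Let $\mathcal V$ be the space of $C^{k-1}$ maps from the window to $\mathbb R^n$ that are piecewise polynomial of degree at most $2k-1$, with knots at the anchors and at the endpoints of the intervals $J$. We impose the zero boundary data at $0$ and $1$ when these lie in the window. Then $\dim\mathcal V=O(n)$. Define

$$\|f\|_{\mathcal V}^2:=\sum_J\frac{E_J(f)}{\hat e(J)}+\sum_{\text{anchors }t}\frac{\|f(t)\|^2}{d(t)^2}.\tag{3}$$

This is a norm, because a polynomial of degree below $k$ that vanishes at the anchors is zero. Let $\Psi(f)$ be the same expression with $f(t)-a(t)$ in place of $f(t)$, and let $z$ minimize $\Psi$ on $\mathcal V$. The *candidates* of the description are a $\delta^2$-net of the ball $\{f:\|f-z\|_{\mathcal V}^2\le8k+16\}$.

For an interval $J$, the *cutoff* $\chi_J$ equals $0$ to the left of $J$ and $1$ to its right. On $J$ it is the increasing polynomial of degree $2k-1$ that makes it $C^{k-1}$.

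> **Algorithm 2 (anchored dynamic program)**
> 1. Create a node for every candidate of every description.
> 2. Let $y$ be a node on $[s,s']\cup[s',s'']$ and $y'$ a node on $[s',s'']\cup[s'',s''']$. For each block $J\subseteq[s',s'']$, add an edge from $y$ to $y'$ carrying the curve $y+\chi_J(y'-y)$ on $[s',s'']$.
> 3. Join a source to each node with $s=0$ by an edge carrying $y$ on $[0,s']$. Join each node with $s''=1$ to a sink by an edge carrying $y$ on $[s',1]$. Candidates on the single block $[0,1]$ are edges from source to sink.
> 4. Keep the edges that are $C\delta$-feasible at their grid times, and weight them by their cost. Return the curve along a shortest path.

## 3 Theory

All proofs are in Appendix A2.

**Assumption 1 (problem data).** The data are rational and $p\ge1$. The centres and the reference are continuous and piecewise polynomial. The problem is feasible, and the bounds $U$ and $L$ are valid.

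**Assumption 2 (boundary conditions).** $0\le\ell<k$ and $2(\ell+1)\ge k$.

Assumption 2 is that of Amiri et al., whose continuous-time program also keeps only the boundary orders below $k$.

**Theorem 1 (approximation scheme for $(\mathrm P_\infty)$).** *Under Assumptions 1 and 2, for $0<\varepsilon<1/2$, one can compute a $C^{k-1}$ piecewise-polynomial trajectory $\gamma$ of degree at most $4k-2$ that is $\varepsilon$-feasible at every instant and satisfies*

$$E(\gamma)\le E^\star_\infty+\varepsilon D^\star\le(1+\varepsilon)E^\star_\infty .$$

**(i)** *If $n\ge C\varepsilon^{-2}\log(p\Lambda/\varepsilon)$, Algorithm 1 does so in expected time $(S\Lambda/\varepsilon)^{O(1)}$.*

**(ii)** *For every $n$, Algorithm 2 does so deterministically in time $(S\Lambda)^{O(1)}\varepsilon^{-O(n)}$.*

**(iii)** *Hence, in every dimension, the expected time is at most*

$$S^{O(1)}\,(p\Lambda/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}.$$

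Randomness affects only the running time. For $k=1$ and static obstacles, $E^\star_\infty$ is the squared length of a shortest path, so the theorem includes Euclidean shortest paths among balls in any dimension.

The proof has three steps. First, a solution of (2) is a motion that uses extra dimensions, and a random projection folds them back into $\mathbb R^n$ while nearly preserving every relevant distance. Second, we cut an optimal curve into blocks on which $k+1$ anchors determine it up to the tolerance. At each anchor the permitted error is about $\delta$ times the distance to a centre, so $\delta^{-O(n)}$ candidates suffice. Third, the same cutting rule provides a place in each block where neighbouring candidates can be joined at negligible cost.

**Corollary 2 (exact feasibility).** **(i)** *Suppose the problem with radii $r_j/(1-\varepsilon)$ and $r_0/(1+\varepsilon)$ satisfies Assumptions 1 and 2. Applied to it, Theorem 1 returns a trajectory feasible for $(\mathrm P_\infty)$ whose cost is at most $1+\varepsilon$ times the tightened optimum.*

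**(ii)** *Under Assumptions 1 and 2, suppose there is no steering, and $\|a_j(0)\|,\|a_j(1)\|\ge(1+\sigma)r_j$ for all $j$ and some $\sigma\in(0,1]$. There is $C_1$, depending only on $k,\sigma,\Lambda$ and $r_{\max}/r_{\min}$, with the following property. If $\varepsilon\le1/C_1$ and $n\ge C\varepsilon^{-2}\log(p\Lambda/\varepsilon)$, then a feasible trajectory of cost at most $E^\star_\infty+C_1\varepsilon r_{\min}^2$ is computable in expected time $(S\Lambda/\varepsilon)^{O(1)}$.*

Item (ii) compares with the true optimum and does not assume that this value is stable under enlarging the obstacles.

**Theorem 3 (lower bound).** *Fix $k$ and $\ell$ as in Assumption 2.*

**(i)** *Under Gap-ETH, there is $c_0>0$ such that, for every sufficiently small fixed $\varepsilon$, no algorithm achieves the guarantee of Theorem 1 in expected time $O(S^{c_0/\varepsilon^2})$.*

**(ii)** *Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm achieves it in time polynomial in $S$, $\Lambda$ and $1/\varepsilon$.*

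*Both statements hold without steering, with $\Lambda=O(\varepsilon^{-2})$ and with all radii within a constant factor of each other. For $k\ge2$ they hold with static obstacles.*

**Theorem 4 (teams and speed limits).** *For $R$ robots and $p$ constraints of the form (1), under Assumptions 1 and 2, the guarantee of Theorem 1 is achieved in expected time*

$$S^{O(1)}(pR\Lambda/\varepsilon)^{O(R\varepsilon^{-2}\log(R\Lambda/\varepsilon))}.$$

*If $n\ge C\varepsilon^{-2}\log(pR\Lambda/\varepsilon)$, expected time $(S\Lambda/\varepsilon)^{O(1)}$ suffices for every $R$.*

For fixed $R$, $\Lambda$ and $\varepsilon$, this is again polynomial in $n$ and $p$.

## 4 Conclusion

Within any fixed relative tolerance, planning and steering among moving balls can be solved to near-global optimality in time polynomial in the dimension, the number of obstacles and the scale. Under Gap-ETH, the exponent is determined up to a factor $\log(1/\varepsilon)$. Closing that gap, and making the bound for teams polynomial in $\Lambda$, remain open.

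# Appendix

## A1 Addendum to Section 1: related work

**Approximation schemes.** Shortest paths among polyhedra in $\mathbb R^3$ have approximation schemes (Papadimitriou, 1985; Clarkson, 1987). So does time-optimal kinodynamic planning with a safety margin in fixed dimension (Donald et al., 1993), where Reif & Wang (2000) adapt the grid to the obstacles. The uniform-grid technique carries over to $(\mathrm P_\infty)$ with $(\Lambda/\varepsilon)^{O(n)}$ states, and we use it in Theorem 4. Algorithm 2 removes $\Lambda$ from the base, which is what makes Theorem 1(iii) polynomial in $\Lambda$.

**Global guarantees for derivative costs.** The program, the form of the guarantee and the use of Hermite interpolation come from Amiri et al. (2026). They bound the number of pieces but not the spacing of their search grid. Kamm et al. (2026) solve the obstacle-free, rest-to-rest acceleration problem for two robots analytically.

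**Relaxation and rounding.** The relaxation and its interpretation as planning with extra dimensions are due to Graesdal et al. (2026). Random projection goes back to Johnson & Lindenstrauss (1984), and So et al. (2008) use it to reduce the rank of semidefinite solutions. Algorithm 1 combines these ideas. Our lower bound passes through norm maximization over a polytope, whose approximability is studied by Brieden et al. (2001).

**Extension theory.** Cutting a domain by a stopping rule and joining local approximations by a partition of unity is the method of Whitney-type extension theorems (Fefferman et al., 2014). Our anchors are weighted Fekete points from classical interpolation theory.

## A2 Addendum to Section 3: theory and proofs

### A2.1 Preliminaries

By Assumption 2, no nonzero polynomial of degree below $k$ has zero boundary data. So $\sqrt E$ is equivalent to the Sobolev norm on scalar curves. Applying the Sobolev inequalities to $\langle u,x\rangle$ for unit vectors $u$ gives, for $s<k$ and in every dimension,

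$$\|x^{(s)}(t)\|\le C\sqrt{E(x)},\qquad\|x^{(s)}(t)-x^{(s)}(t')\|\le C\sqrt{E(x)}\,|t-t'|^{1/2}.\tag{4}$$

A feasible problem has a minimizer, by weak compactness.

The *Hermite interpolant* $x'$ of $x$ at a finite set of knots containing $0$ and $1$ has degree at most $2k-1$ between knots, and matches all derivatives of order below $k$ at the knots. Integrating by parts $k$ times on each piece gives

$$E_J(x)=E_J(x')+E_J(x-x')\tag{5}$$

for every interval $J$ whose endpoints are knots.

A *lifted curve* takes values in $\mathbb R^{n'}$ for some $n'\ge n$, with the centres padded by zeros.

**Lemma 5 (sampling).** *(a) A curve of cost at most $2U$ that is $\eta$-feasible on the grid is $(\eta+C\delta)$-feasible on $[0,1]$.*

*(b) If $x=0$ is not $\delta$-feasible on the grid, every feasible lifted curve costs at least $c\delta^2r_{\min}^2$.*

*Proof.* (a) By (4), $\Phi_jx-a_j$ moves by at most $C\sqrt{U/N}+L/N\le C\delta r_{\min}$ within one grid cell.

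(b) By (4), a feasible lifted curve of smaller cost has $\|\Phi_jx(t)\|\le\delta r_{\min}$ for all $j$ and $t$. This would make $0$ $\delta$-feasible. ∎

If $x=0$ is returned, it has the required guarantee by (a). We therefore assume the hypothesis of (b) throughout.

### A2.2 Proof of Theorem 1

#### High dimension

**Proposition 6.** *Consider $R$ robots with constraints (1), and suppose some feasible lifted curve has cost $D\le U$. If $n\ge C\delta^{-2}\log(pR\Lambda/\delta)$, then Algorithm 1 returns a $C\delta$-feasible curve in the original dimension, of cost at most $(1+C\delta)D$. Its expected time is $(S\Lambda/\delta)^{O(1)}$.*

*Proof.* Interpolate the lifted curve at the grid times, and split its coefficient matrix into the first $n$ rows $\Gamma$ and the remaining rows $V$. By (5), the pair $(\Gamma,\Gamma^\top\Gamma+V^\top V)$ is feasible for (2) with value at most $D$.

Loosen each constraint of (2) by $\delta r_j^2$ and add the bound $\operatorname{tr}(QY)\le2U$. The resulting convex set lies in a ball whose radius has polynomial bit length. It also contains such a ball, as we see by adding a small multiple of the identity to $Y$. The ellipsoid method (Grötschel et al., 1988) therefore finds a point in it of value at most $D+\delta^3r_{\min}^2$. By Lemma 5(b), this is at most $(1+C\delta)D$.

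Fix vectors $u\in\mathbb R^n$ and $v$. The tail bound of Achlioptas (2003) and Hoeffding's inequality give, for $\delta\le1/2$,

$$\Pr\big[\,|\|Av\|^2-\|v\|^2|>\delta\|v\|^2\big]\le2e^{-n\delta^2/6},\qquad\Pr\big[\,|\langle u,Av\rangle|>\delta\|u\|\|v\|\big]\le2e^{-n\delta^2/2}.$$

Outside these two events,

$$(1-2\delta)(\|u\|^2+\|v\|^2)\le\|u+Av\|^2\le(1+2\delta)(\|u\|^2+\|v\|^2).\tag{6}$$

We apply (6) to two families of pairs.

- For each constraint and grid time, take $u=\Gamma b_{jt}-a_j(t)$ and $v=Vb_{jt}$. Then $\|u\|^2+\|v\|^2$ is the left side of the constraint in (2), and $\|u+Av\|$ is the constrained distance for the output curve.
- Write $Q=\sum_ib_ib_i^\top$ with one term per column of $\Gamma$, and take $u=\Gamma b_i$ and $v=Vb_i$. Summed over $i$, the terms $\|u\|^2+\|v\|^2$ give $\operatorname{tr}(QY)$, and the terms $\|u+Av\|^2$ give the cost of the output.

There are $M=O((p+R)N)$ pairs. If $n\ge6\delta^{-2}\log(8M)$, then (6) holds for all of them with probability at least $1/2$, and the test in line 3 passes. The test has slack, so polynomially many bits of $V$ and $\sqrt n$ suffice. Lemma 5(a) extends feasibility to $[0,1]$. ∎

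#### Anchors and cutoffs

Let $d$ be any positive function on the grid. For a set $T$ of $k+1$ grid times, let $h(T)$ be the length of its convex hull, and put

$$w_t:=\prod_{s\in T\setminus\{t\}}|t-s|^{-1},\qquad\nu(T):=h(T)\Big(\sum_{t\in T}w_t\,d(t)\Big)^2.$$

The divided difference of $f$ on $T$ is $f[T]=\sum_{t\in T}\pm w_tf(t)$. It also equals $\frac1{k!}\int Bf^{(k)}$, where the B-spline $B$ is supported on the hull of $T$ and satisfies $\int B=1$ and $0\le B\le k/h(T)$ (de Boor, 1978). By the Cauchy–Schwarz inequality, for every interval $I\supseteq T$,

$$\|f[T]\|\le h(T)^{-1/2}\sqrt{E_I(f)}.\tag{7}$$

The next two lemmas show that large values of $\nu$ give control from a few points, and a small value allows a cheap cutoff.

**Lemma 7 (anchors).** *Let $I$ contain more than $k$ grid times, and suppose $\nu(T)\ge\beta>0$ for every set $T$ of $k+1$ of them. Then there is a set $F$ of $k$ grid times in $I$ such that, for every $f\in H^k(I;\mathbb R^n)$ and every grid time $t\in I$,*

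$$\frac{\|f(t)\|}{d(t)}\le k\max_{s\in F}\frac{\|f(s)\|}{d(s)}+(k+1)\sqrt{E_I(f)/\beta}.$$

*Proof.* Choose $F$ to maximize $\prod_{\{s,s'\}\subseteq F}|s-s'|\big/\prod_{s\in F}d(s)$. The claim is trivial for $t\in F$, so let $t\notin F$ and $T=F\cup\{t\}$.

Replacing $s\in F$ by $t$ multiplies the maximized quantity by $w_sd(s)/(w_td(t))$. Hence $w_sd(s)\le w_td(t)$ for all $s\in F$, and

$$\beta\le\nu(T)\le(k+1)^2h(T)\,w_t^2\,d(t)^2.$$

By (7),

$$w_t\|f(t)\|\le\sum_{s\in F}w_s\|f(s)\|+h(T)^{-1/2}\sqrt{E_I(f)}.$$

Divide by $w_td(t)$ and use the two preceding bounds. ∎

**Lemma 8 (cutoff).** *Let $T$ be a set of $k+1$ grid times with hull $J\subseteq I$. If $f\in H^k(I;\mathbb R^n)$ and $\|f(t)\|\le\alpha d(t)$ on $T$, then*

$$E_I(\chi_Jf)\le C\big(E_I(f)+\alpha^2\nu(T)\big).$$

*Proof.* Write $h=h(T)$. Let $P$ be the polynomial of degree below $k$ that interpolates $f$ at the first $k$ points of $T$. The Lagrange basis polynomial of such a point $t$ is at most $h^kw_t$ in absolute value on $J$. So $\|P\|\le\alpha h^{k-1/2}\sqrt{\nu(T)}$ on $J$. Markov's inequality gives

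$$\|P^{(s)}\|_{L^2(J)}\le C\alpha h^{k-s}\sqrt{\nu(T)}.$$

Each coordinate of $f-P$ has $k$ zeros in $J$. By Rolle's theorem, each of its derivatives of order below $k$ has a zero there. Hence

$$\|(f-P)^{(s)}\|_{L^2(J)}\le h^{k-s}\sqrt{E_J(f)},\qquad s\le k.$$

Since $|\chi_J^{(k-s)}|\le Ch^{s-k}$, the Leibniz rule gives the claimed bound on $J$. Outside $J$ the cutoff equals $0$ or $1$. ∎

#### Low dimension

**Proposition 9.** *For $(\mathrm P_\infty)$, Algorithm 2 returns a $C\delta$-feasible curve of cost at most $(1+C\delta)D^\star$, in time $(S\Lambda)^{O(1)}\delta^{-O(n)}$.*

*Proof.* Every path from source to sink carries a curve with zero boundary data. It is $C^{k-1}$, because the two edges that meet at a node $y$ agree with $y$ to order $k-1$ at their common time. The curve is $C\delta$-feasible on the grid, and its cost is the weight of the path. By Lemma 5(a), it remains to find a path of weight at most $(1+C\delta)D^\star$ and to bound the size of the graph.

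**Step 1: weights.** Let $x$ be an optimal curve. For each grid time $t$, let $d(t)$ be the power of two with

$$d(t)\le\min\{r_0,\|x(t)-a_1(t)\|,\dots,\|x(t)-a_p(t)\|\}<2d(t).$$

Let $a(t)=a_j(t)$ for an index $j\in\{0,\dots,p\}$ that attains the minimum. Then $\|x(t)-a(t)\|\le2d(t)$; for $j=0$ this follows from the steering constraint. By the triangle inequality,

$$\|y(t)-x(t)\|\le\eta\,d(t)\quad\Longrightarrow\quad y\text{ is }\eta\text{-feasible at }t.\tag{8}$$

Define the budget $e(I):=E_I(x)+D^\star|I|$. It is additive, with $e([0,1])=2D^\star$.

**Step 2: blocks.** Put $s_0=0$. Given $s_{m-1}<1$, let $s_m$ be the first later grid time such that $I_m=[s_{m-1},s_m]$ contains a set $T_m$ of $k+1$ grid times with

$$\nu(T_m)\le\delta^{-2}e(I_m).\tag{9}$$

If there is no such time, put $s_m=1$. This gives blocks $I_1,\dots,I_q$, and $T_m$ exists for every $m<q$.

By minimality, $\nu(T)>\delta^{-2}e(I_m^-)$ for every set $T$ of $k+1$ grid times in $I_m^-$. Let $F_m$ consist of $s_m$ and the set given by Lemma 7 for $I_m^-$. If $I_m^-$ has at most $k$ grid times, take all of them instead. Then, for every $f\in H^k(I_m;\mathbb R^n)$ and every grid time $t\in I_m$,

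$$\frac{\|f(t)\|}{d(t)}\le k\max_{s\in F_m}\frac{\|f(s)\|}{d(s)}+(k+1)\,\delta\sqrt{\frac{E_{I_m^-}(f)}{e(I_m^-)}}.\tag{10}$$

The last term is omitted when $I_m^-$ is a point.

Let $x'$ be the Hermite interpolant of $x$ at all points of the sets $F_m$ and all endpoints of the intervals $I_m$ and $I_m^-$. By (5), both $E_J(x')$ and $E_J(x-x')$ are at most $e(J)$ for $J\in\{I_m,I_m^-\}$. Since $x-x'$ vanishes on $F_m$, (10) gives

$$\|x'(t)-x(t)\|\le(k+1)\,\delta\,d(t)\quad\text{on the grid}.\tag{11}$$

**Step 3: candidates.** For $m<q$, consider the window $I_m\cup I_{m+1}$. If $q=1$, consider the window $I_1$. Describe it by the anchors $F_m$ of its blocks, the values $a(t)$ and $d(t)$ from Step 1, and the powers of two with $\hat e(J)\le e(J)<2\hat e(J)$. Its first block has $k+1$ anchors, because it contains $T_m$ or equals $[0,1]$.

The restriction of $x'$ to the window lies in $\mathcal V$. In $\Psi(x')$ there are at most four cost terms, each at most $2$, and at most $2(k+1)$ anchor terms, each at most $4$. As $z$ minimizes the quadratic function $\Psi$,

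$$\|x'-z\|_{\mathcal V}^2=\Psi(x')-\Psi(z)\le8k+16.$$

So some candidate $y_m$ has $\|y_m-x'\|_{\mathcal V}\le\delta^2$. By (3) and (10), on each block $I$ of its window,

$$E_I(y_m-x')\le\delta^4e(I),\qquad\|y_m(t)-x'(t)\|\le C\delta^2d(t)\ \text{ at grid times}.\tag{12}$$

**Step 4: joining.** If $q=1$, let $y=y_1$. Otherwise let $y=y_1$ on $I_1$ and $y=y_{q-1}$ on $I_q$. For $1<m<q$, let $J_m$ be the hull of $T_m$, and put

$$y=y_{m-1}+\chi_{J_m}(y_m-y_{m-1})\quad\text{on }I_m.$$

At each time, $y$ is a convex combination of candidates that satisfy (12). With (11), this gives $\|y-x\|\le C\delta d$ on the grid. By (8), $y$ is $C\delta$-feasible there, so it is carried by a path of the graph.

For $1<m<q$, apply Lemma 8 to $f=y_m-y_{m-1}$ with $\alpha=C\delta^2$. By (9) and (12),

$$E_{I_m}(\chi_{J_m}f)\le C\big(\delta^4e(I_m)+\delta^4\nu(T_m)\big)\le C\delta^2e(I_m).$$

Together with (12), this shows $E_{I_m}(y-x')\le C\delta^2e(I_m)$ for every $m$. Summing over the blocks and using (5),

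$$\sqrt{E(y)}\le\sqrt{E(x')}+\sqrt{E(y-x')}\le(1+C\delta)\sqrt{D^\star}.$$

**Step 5: size.** A description consists of $O(1)$ grid times, obstacle indices and powers of two. We need only the values $d(t)$ between $r_{\min}/2$ and $\max_t\|a_1(t)\|+C\sqrt U$. By Lemma 5(b), we need only the values $\hat e(J)$ between $c\delta^2r_{\min}^2/N$ and $2U$. This leaves $(SN)^{O(1)}$ descriptions.

For each of them, Gram–Schmidt orthogonalization and rescaling give a rational orthogonal basis of $\mathcal V$ with norms in $[1,2]$. Let $\omega=\dim\mathcal V=O(n)$. Add to $z$ all coefficient vectors of length at most $C$ in the lattice of spacing $\delta^2/\lceil\sqrt\omega\rceil$. These points form the required net. The unit ball of $\mathbb R^\omega$ has volume at most $(2\pi e/\omega)^{\omega/2}$, so there are at most $(C/\delta^2)^\omega$ of them, and they can be listed one coordinate at a time.

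The graph therefore has size $(SN)^{O(1)}\delta^{-O(n)}$. All edge tests and weights use rational arithmetic of polynomial length. ∎

**Proof of Theorem 1.** Take $\delta$ to be a sufficiently small constant multiple of $\varepsilon$, and return $\bar\gamma$ plus the computed curve. Item (i) is Proposition 6 with $D=D^\star$, and item (ii) is Proposition 9. If the condition in (i) fails, then

$$\varepsilon^{-O(n)}\le(p\Lambda/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))},$$

which gives (iii). ∎

**Proof of Corollary 2.** Item (i) is immediate from the definition of $\varepsilon$-feasibility.

For (ii), let $x$ be optimal and put $\tau=c(\sigma/\Lambda)^2$. By (4), $\|x(t)-a_j(t)\|\ge(1+\sigma/2)r_j$ whenever $t$ is within $\tau$ of an endpoint. Append to $x$ the coordinate

$$g(t)=3\sqrt\varepsilon\,r_{\max}\,(2/\tau)^k\big(t(1-t)\big)^k.$$

It has zero boundary data and is at least $3\sqrt\varepsilon\,r_{\max}$ on $[\tau,1-\tau]$. For $\varepsilon\le\sigma/4$, the lifted curve $(x,g)$ is therefore feasible for the radii $r_j/(1-\varepsilon)$. It costs at most $D^\star+C'\varepsilon r_{\min}^2$, where $C'$ depends only on the listed parameters.

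If $C'\varepsilon\le1$, we may use the cost bound $U+r_{\min}^2$, which at most doubles $\Lambda$. Proposition 6, applied with the enlarged radii, returns a curve that is feasible for the original radii. Its cost is at most $(1+\varepsilon)(D^\star+C'\varepsilon r_{\min}^2)$. Finally, $D^\star\le\Lambda^2r_{\min}^2$. ∎

### A2.3 Proof of Theorem 3

For constants $\kappa,\Delta>0$, consider 3-CNF formulas on $m$ variables in which each variable occurs at most $\Delta$ times. The *gap problem* is to distinguish satisfiable formulas from *far* ones, for which every assignment violates at least $\kappa m$ clauses. For suitable constants it is NP-hard (Arora et al., 1998; Papadimitriou & Yannakakis, 1991).

Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) asserts that, for suitable $\kappa$, $\Delta$ and $\zeta>0$, no randomized algorithm solves the gap problem in time $O(2^{\zeta m})$. The bounded-occurrence form follows from the usual one by the linear-size reduction of Papadimitriou & Yannakakis.

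In this subsection constants may also depend on $\kappa$ and $\Delta$. By adding unused variables, we assume that $m$ is a square.

**A polytope.** Encode truth values as $y_i=\pm m^{-1/2}$. Form the system $By\le m^{-1/2}\mathbf 1$, with two rows $\pm y_i$ for each variable and one row for each clause. The row of a clause is minus the sum of its three literals. An assignment satisfies this row if it satisfies the clause, and otherwise violates it by $2m^{-1/2}$. The matrix $B$ has $O(m)$ rows and bounded row and column sums of absolute values, so $\|B\|\le C$. Let

$$\xi(y):=(By-m^{-1/2}\mathbf 1)_+ .$$

**Lemma 10.** *There is a constant $\eta>0$ such that, for a far formula, $\|y\|^2\ge1-\eta$ implies $\|\xi(y)\|\ge\eta$.*

*Proof.* Suppose $\|y\|^2\ge1-\eta$ and $\|\xi(y)\|<\eta$. Let $\bar y$ be the projection of $y$ onto the cube $[-m^{-1/2},m^{-1/2}]^m$, and let $v$ be a vertex of the cube nearest to $\bar y$. Then $\|y-\bar y\|\le\|\xi(y)\|<\eta$, so $\|\bar y\|\ge1-2\eta$. Comparing coordinates,

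$$\|v-\bar y\|^2\le1-\|\bar y\|^2\le4\eta.$$

The map $\xi$ is $\|B\|$-Lipschitz, so $\|\xi(v)\|\le C\sqrt\eta$. But $v$ is an assignment, so $\|\xi(v)\|\ge2\sqrt\kappa$. This is impossible for small $\eta$. ∎

**Balls.** Let $K=\lfloor c_1/\varepsilon^2\rfloor$, where the small constant $c_1$ is fixed below. Assume that $K\le m$, and that $\varepsilon$ is small enough to make $K$ large. Split the rows of $B$ into at most $K$ groups of at most $s$ rows each, where $s=O(m/K)$ is a square.

Consider all vectors $\lambda$ that are supported on one group, have entries in $(2\sqrt s)^{-1}\mathbb Z_{\ge0}$, and satisfy $\|\lambda\|\le1$. This includes $\lambda=0$. The integer entries of $2\sqrt s\,\lambda$ sum to at most $2s$, so the number of these vectors is

$$p\le K\binom{3s}{s}\le K\,8^s.$$

Define

$$u_\lambda=B^\top\lambda,\qquad\varrho_\lambda^2=1+\|u_\lambda\|^2-2m^{-1/2}\langle\lambda,\mathbf 1\rangle .$$

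Since $m^{-1/2}\langle\lambda,\mathbf 1\rangle\le\sqrt{s/m}\le1/4$, we have $\|u_\lambda\|\le C$ and $1/2\le\varrho_\lambda^2\le C$. Moreover,

$$\|y-u_\lambda\|^2-\varrho_\lambda^2=\|y\|^2-1-2\langle\lambda,By-m^{-1/2}\mathbf 1\rangle.\tag{13}$$

The planning instance has $n=m+1$, zero boundary data and no steering. For each $\lambda$ it has one obstacle, with a rational radius and a moving centre:

$$r_\lambda\in[\varrho_\lambda-2\varepsilon,\ \varrho_\lambda-\varepsilon],\qquad c_\lambda(t)=\big(u_\lambda,\ W(t-\tfrac12)\big).$$

Here $W=\lceil C_2/\varepsilon^2\rceil$ for a large constant $C_2$.

Let $\varphi$ be the cheapest scalar curve with $\varphi(1/2)=1$, and put $D_0=E(\varphi)$. Every curve satisfies

$$E(x)\ge D_0\|x(1/2)\|^2.\tag{14}$$

A curve whose last coordinate is zero can meet an obstacle only when $|t-1/2|\le C/W$. At those times $|\varphi(t)-1|\le\varepsilon$, by (4) and the choice of $C_2$. In particular, $(\varphi y,0)$ is feasible whenever $\|y\|$ is a large enough constant. So we may take $U=O(1)$ and $L=W$, and then $\Lambda=O(\varepsilon^{-2})$.

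**Satisfiable formulas.** A satisfying assignment is a unit vector $y$ with $By\le m^{-1/2}\mathbf 1$. By (13), $\|y-u_\lambda\|\ge\varrho_\lambda$ for all $\lambda$. Hence $(\varphi y,0)$ is feasible, and $E^\star_\infty\le D_0$.

**Far formulas.** Suppose that $x=(\tilde x,x_n)$ is $\varepsilon$-feasible and $E(x)\le(1+\varepsilon)D_0$. By the intermediate value theorem, $x_n(t^*)=W(t^*-1/2)$ for some $t^*$. By (4), $|t^*-1/2|\le C/W$, and $y:=\tilde x(1/2)$ is within $\varepsilon$ of $\tilde x(t^*)$. Feasibility at $t^*$ gives $\|y-u_\lambda\|\ge\varrho_\lambda-C\varepsilon$. By (13),

$$\|y\|^2\ge1+2\langle\lambda,By-m^{-1/2}\mathbf 1\rangle-C\varepsilon\qquad\text{for every }\lambda.\tag{15}$$

Taking $\lambda=0$ shows $\|y\|^2\ge1-\eta$. By Lemma 10, the restriction $\xi'$ of $\xi(y)$ to some group has $\|\xi'\|\ge\eta/\sqrt K$.

Round the entries of $\xi'/\|\xi'\|$ down to multiples of $(2\sqrt s)^{-1}$. The result $\lambda$ is one of our vectors. It is supported on violated rows and lies within $1/2$ of $\xi'/\|\xi'\|$. Hence

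$$\langle\lambda,By-m^{-1/2}\mathbf 1\rangle=\langle\lambda,\xi'\rangle\ge\frac{\eta}{2\sqrt K}.$$

Now (15) gives $\|y\|^2\ge1+\eta/\sqrt K-C\varepsilon$. This exceeds $1+\varepsilon$ once $c_1$ is small enough, which contradicts (14).

**Running times.** An algorithm with the guarantee of Theorem 1 thus returns a cost of at most $(1+\varepsilon)D_0$ exactly in the satisfiable case.

For fixed $\varepsilon$, the size of the instance and the time to build it are $2^{O(\varepsilon^2m)}m^{O(1)}$. Expected time $O(S^{c_0/\varepsilon^2})$ would solve the gap problem in expected time $2^{O((c_0+\varepsilon^2)m)}m^{O(1)}$. Stopping long runs gives a bounded-error algorithm, which contradicts Gap-ETH when $c_0$ and $\varepsilon$ are small. This proves (i).

For (ii), choose $\varepsilon=\Theta(m^{-1/2})$ so that $m/2\le K\le m$. Then $s=O(1)$, and $S$, $\Lambda$ and $1/\varepsilon$ are polynomial in $m$.

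Finally, let $k\ge2$. Subtracting $(0,W(t-1/2))$ from all trajectories and centres changes no cost and makes the obstacles static. ∎

### A2.4 Proof of Theorem 4

If $n\ge C\varepsilon^{-2}\log(pR\Lambda/\varepsilon)$, Proposition 6 applies.

Otherwise, let $\Gamma$ represent the Hermite interpolant in $\mathcal S_N$ of an optimal team curve. By (4), its columns have norm at most $C\sqrt U$. Put $h=\delta^2r_{\min}/(RN^k)$, and round every entry of $\Gamma$ to a multiple of $h/\lceil\sqrt n\rceil$.

Each column moves by at most $h$, so the rounded curve is $2\delta$-feasible on the grid. The difference between the two curves costs at most $CN^{2k-1}h^2$ per robot and piece. In total this is at most $C\delta^4r_{\min}^2$, which is at most $C\delta^2D^\star$ by Lemma 5(b). So the rounded curve costs at most $(1+C\delta)D^\star$.

At most $kR$ columns belong to one grid time. By the volume bound in Step 5 above, together they take at most $(R\Lambda/\delta)^{O(Rn)}$ values. Form a layered graph whose nodes are the values that are $2\delta$-feasible at their time. Weight each edge between consecutive layers by the cost of its Hermite piece. A shortest path, together with Lemma 5(a), gives the required curve. The bound on $n$ gives the stated running time. ∎

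### A2.5 Scope of the results

**The scale.** The running time is polynomial in $\Lambda$, not in $\log\Lambda$. Some power of $\Lambda$ is unavoidable for output of fixed degree. Take a steering tube of radius $r_0$ around the reference $t^{4k-1}$, with matching boundary data, so that $\Lambda=\Theta(1/r_0)$. By Chebyshev's theorem, a piece of degree at most $4k-2$ stays within $2r_0$ of the reference only over a length $O(r_0^{1/(4k-1)})$. The output must then have $\Omega(\Lambda^{1/(4k-1)})$ pieces.

**Tolerance and shape.** Theorem 1 compares an $\varepsilon$-feasible curve with the exactly feasible optimum. Exact feasibility is claimed only in Corollary 2. Algorithm 1 uses the rotational symmetry of balls, and we make no claim for general ellipsoids.

**Practicality.** We have not optimized the constants in the exponent of Algorithm 2. Its role is to establish the complexity bound, and we report no experiments.
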